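# Which risk criteria admit stationary optimal policies for semi-Markov decision processes with a prescribed first passage mean?

Claude

*Autonomous unpublished manuscript*

When the mean of a discounted first passage reward is prescribed at every state, a stationary policy minimizes its variance. This paper finds all lower semicontinuous criteria, depending only on the law of a bounded reward, that share this property in every finite semi-Markov decision process. No monotonicity, convexity, independence axiom or optimality equation is assumed. Deterministic stationary policies suffice exactly when the criterion is, at each value of the mean, the minimum of nondecreasing functions of four statistics: the variance, its negative, the largest possible reward and the largest possible loss. We also classify the criteria for which randomized stationary policies suffice, and those for which one deterministic stationary policy is optimal at all states. Remembering all past states and actions, together with a summary of the sojourn times whose size is bounded independently of the model, gives no criterion beyond those for randomized stationary policies. In all these classes the only strictly risk-averse criterion is the variance, up to an increasing transformation at each mean. Two examples are given, followed by versions for discrete time and for other numbers of prescribed moments.

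*Keywords:* semi-Markov decision processes, first passage time, prescribed mean, variance, risk criterion, stationary policy

*Classification:* 90C40, 60K15, 91B06

## 1. INTRODUCTION

Markowitz [15] proposed to fix the mean of a random return and then to minimize its variance. The second half of this proposal has often been criticized, since the variance penalizes gains as much as losses. Semivariance, shortfall probabilities, value-at-risk and conditional value-at-risk have all been offered in its place.

For Markov decision processes (MDPs), however, the variance behaves remarkably well. Mandl [13] and Jaquette [10] minimized it among the policies with maximal mean, and Sobel [21] gave the recursion that it satisfies. An arbitrary prescribed mean function was treated in [7, 8] for continuous-time MDPs and in [22] for discrete-time MDPs (DTMDPs). For semi-Markov decision processes (SMDPs) with a target set and varying discount factors, Huang and Huang [9] proved that one stationary policy minimizes the variance at all initial states, among the stationary policies with the prescribed mean. Other risk criteria are usually handled by making the policy depend on time or on the accumulated reward [1, 2, 4, 18]. This raises the question of which measures of risk could replace the variance in [9].

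The closest characterizations that we know concern other settings. Kupper and Schachermayer [11] derive the entropic risk measures from law invariance and time consistency. Marthe, Garivier and Vernade [16] show that, in undiscounted finite horizon MDPs, the Wasserstein-continuous criteria optimized by greedy backward induction reduce to the mean and the exponential utilities. Rowland et al. [20] single out the moments among the finite families of expectations that can be evaluated recursively. The papers [3, 23] study dynamic programming and uniformly optimal stationary policies for monotone risk measures applied to uncertainty about the transition law. Each of these works assumes a recursion or monotonicity. Under a prescribed mean monotonicity is of no use, because two different laws with the same mean are never stochastically ordered.

The goal of this paper is to answer the question for all lower semicontinuous criteria of the reward law. The mean is prescribed at every state, and each property is required in every finite SMDP.

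- If policies that remember all states and actions, and keep an $N$-valued summary of the sojourn times, suffice for some fixed $N$, then randomized stationary policies suffice. We describe these criteria exactly. They depend only on the mean, the variance and the two ends of the support; see Theorem 3.12.
- Deterministic stationary policies suffice exactly for minima of nondecreasing functions of four statistics. One such policy is optimal at all states exactly when only one of the statistics is used; see Theorem 3.13.
- A strictly risk-averse criterion has any of these properties only if it ranks laws of equal mean by their variances; see Corollary 3.14.

To prove this, we turn the sufficiency of a class of policies into an exchange property of the sublevel sets of the criterion. We then classify the closed sets with that property. One step, Lemma 3.8, adapts three known ideas: local utility functions [12], the derivation of exponential utilities from translation invariance [17], and quadratic penalization as a substitute for differentiability [5].

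Section 2 sets up the model. Section 3 contains the main results, and Section 4 gives two examples. Section 5 treats DTMDPs and other prescribed moments, and Section 6 concludes.

## 2. THE CONTROL MODEL

A *model* is a finite version of the one in [9],

$$\{E,\ B,\ (A(x),x\in E),\ Q(\cdot,\cdot|x,a),\ r(x,a),\ \alpha(x,a),\ g(x)\}.$$

The state space $E$ and the action sets $A(x)$ are finite, and $B\subset E$ is the target set. The kernel $Q(\cdot,\cdot|x,a)$ is the joint law of the sojourn time $\Theta\in(0,\infty)$ and the next state $x'$. Further, $r$ is the reward rate, $\alpha>0$ is the discount rate, and $g$ is the prescribed mean, with $g=0$ on $B$. With $\tau_B$ the first passage time into $B$, the *return* is

$$R:=\int_0^{\tau_B}e^{-\int_0^t\alpha(x(s),a(s))\,ds}\,r(x(t),a(t))\,dt .$$

It is bounded by $\max|r/\alpha|$. If $a$ is used at $x\in B^c$ and $R'$ is the return counted from the next jump, then

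$$R=c+b(R'-c),\qquad c:=r(x,a)/\alpha(x,a),\quad b:=e^{-\alpha(x,a)\Theta}. \tag{1}$$

Put

$$A_g(x):=\{a\in A(x):\ g(x)=\mathbb E_{x,a}[c+b(g(x')-c)]\},\qquad x\in B^c .$$

These sets are assumed to be nonempty. By [9, Theorem 3.4(b)], a deterministic stationary policy $f$ has mean return $g(x)$ at every $x\in B^c$ if and only if $f(x)\in A_g(x)$ for all such $x$. The set of these policies is denoted by $F_g$.

**Definition 2.1.** A *policy* chooses the action at each jump epoch as a measurable function of the past states, actions and sojourn times, the current state, and independent random numbers. The policies that use only actions from the sets $A_g(x)$ form the class $\Pi_g$. It has the following subclasses.

(a) $\Pi_g^{s}$ consists of the *randomized stationary* policies, which draw the action from a law depending only on the current state.

(b) $\Pi_g^N$ consists of the policies that see the sojourn times only through a register with $N$ values. At each jump the register is updated, possibly at random, from its old value, the last sojourn time, and the whole sequence of states and actions. The action is drawn from a law depending on the register and on that sequence.

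Thus $F_g\subset\Pi_g^s\subset\Pi^1_g\subset\Pi_g^2\subset\dots\subset\Pi_g$. The law of $R$ under $\pi$ from the initial state $x$ is denoted by $\mathcal L(x,\pi)$.

Let $\mathcal P$ be the set of compactly supported probability laws on $\mathbb R$. *Convergence* in $\mathcal P$ means weak convergence with all supports in one compact set, and *closed* means closed under such limits. For $\theta\in\mathcal P$, let $m(\theta)$ and $\sigma^2(\theta)$ be its mean and variance, and put

$$u(\theta):=\max\operatorname{supp}\theta,\qquad l(\theta):=\min\operatorname{supp}\theta .$$

The laws with mean $m$ form the set $\mathcal P_m$. A measure and its density are denoted by the same letter. We write $\Phi\theta$ for the image of $\theta$ under a map $\Phi$, and $T_p$ for translation by $p$.

**Definition 2.2.** A *criterion* is a function $\rho:\mathcal P\to\mathbb R$ such that $\rho(\theta)\le\liminf\rho(\theta_n)$ whenever $\theta_n\to\theta$. Smaller values are preferred.

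**Definition 2.3.** (a) One of the above classes of policies is *sufficient* for $\rho$ if, in every model and for every $x\in B^c$, the infimum of $\rho(\mathcal L(x,\pi))$ over that class equals the infimum over $\Pi_g$.

(b) The criterion $\rho$ has the *simultaneous optimality property* if every model has a policy $f^*\in F_g$ with

$$\rho(\mathcal L(x,f^*))\le\rho(\mathcal L(x,f))\qquad\forall f\in F_g,\ x\in B^c .$$

**Remark 2.4.** The semicontinuity in Definition 2.2 is the Fatou property of risk theory. In Definition 2.3(a) the policy may depend on the initial state, so no principle of optimality is presupposed. Definition 2.3(b) is the property that [9, Theorem 3.9(c)] establishes for the variance.

## 3. MAIN RESULTS

### 3.1. Four statistics optimized by stationary policies

Let $\mathcal G:=\{\sigma^2,\,-\sigma^2,\,u,\,-l\}$. The following facts are essentially known; see [9] for the variance and [6] for minimax control.

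**Lemma 3.1.** In every model the following assertions hold.

(a) $\mathcal L(x,\pi)$ has mean $g(x)$ for all $\pi\in\Pi_g$.

(b) For each $\Gamma\in\mathcal G$, some $f\in F_g$ minimizes $\Gamma(\mathcal L(x,\pi))$ over $\Pi_g$ for all $x\in B^c$.

(c) $\mathcal L(x,\cdot)$ is continuous on the product of simplices $\Pi_g^s$.

*Proof.* Let $x_n,a_n$ be the state and action at the $n$th jump. Let $W_n$ be the discounted reward collected before that jump, and $D_n$ the product of the first $n$ factors $b$, with $D_n:=0$ once $B$ is reached. Then $|R-W_n|\le D_n\max|r/\alpha|$ and $\mathbb ED_n\le\gamma^n$, where $\gamma:=\max\mathbb E_{x,a}b<1$. Part (c) follows, since the law of $W_n$ is a polynomial in the action probabilities.

Under $\pi\in\Pi_g$, the sequence $W_n+D_ng(x_n)$ is a bounded martingale with limit $R$. This gives (a). Its increments are orthogonal, so

$$\sigma^2(\mathcal L(x,\pi))=\mathbb E\sum_{n\ge0}D_n^2\,h(x_n,a_n),\qquad h(x,a):=\mathbb E_{x,a}\big[(c+b(g(x')-c)-g(x))^2\big].$$

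This is an expected discounted cost with $\mathbb E_{x,a}b^2\le\gamma$. The standard contraction argument [19] gives (b) for $\pm\sigma^2$.

For $\Gamma=u$, let $v(x):=\inf_{\Pi_g}u(\mathcal L(x,\pi))$, with $v=0$ on $B$. Conditionally on the first step, the continuation of a policy is again a policy. Hence (1) yields

$$v(x)\ge\min_{a\in A_g(x)}\operatorname{ess\,sup}_{x,a}\,[c+b(v(x')-c)].$$

Let $f(x)$ attain this minimum. Under $f$, the sequence $W_n+D_nv(x_n)$ is almost surely nonincreasing and tends to $R$. So $R\le v(x)$ almost surely. The case $\Gamma=-l$ follows by changing the signs of $r$ and $g$. □

### 3.2. Transformation of sufficiency into an exchange property

The next definition and Subsection 3.3 involve an integer $k\ge1$. A prescribed mean corresponds to $k=2$. The other values are used in Section 5.

A *fibre* $\mathcal Q$ is the set of all laws in $\mathcal P$ with given moments of orders less than $k$. Fix $\beta\in(0,1)$. Maps $\Phi_1,\dots,\Phi_n$ are called *admissible* if they are all translations, or if $\Phi_i(x)=p+\beta^ix$ with a common $p$.

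**Definition 3.2.** A closed set $S\subset\mathcal Q$ is *$N$-exchangeable* if it has the following property. Suppose that

$$\theta=\kappa+\sum_{i=1}^nt_i\,\Phi_i\mu_i\in S, \tag{2}$$

where $\kappa$ is a nonnegative measure, $t_i>0$, the $\Phi_i$ are admissible, and the $\mu_i\in\mathcal P$ have the same moments of orders less than $k$ as each other. Then there are stochastic matrices $X$ and $Y$, of sizes $n\times N$ and $N\times n$, such that $P:=XY$ satisfies

$$\kappa+\sum_{i,j}t_iP_{ij}\,\Phi_i\mu_j\in S. \tag{3}$$

If $n=N+1$, then $P$ is singular, and so $P_{ij}>0$ for some $i\ne j$. This will be used repeatedly.

**Construction 3.3.** Take data $\kappa,t_i,\mu_i$ as in (2), and maps $\Phi_i(x)=p+b_i(x-z)$ with $b_i>0$ and common $p,z$. We build a model with $\alpha\equiv1$. By (1), a step is specified by its reward rate and the law of its factor $b\in(0,1)$.

First, any bounded random variable $Z$ is the return of two steps. Choose $c_0,c_1$ with $\operatorname{supp}Z\subset(c_0,c_1)$. The first step has rate $c_0$ and factor $(Z-c_0)/(c_1-c_0)$. The second has rate $2c_1$ and factor $1/2$, and leads to $B$.

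Now take $\varepsilon>0$ with $4\varepsilon b_i<1$ for all $i$. There is one state $x^*$ with a choice of actions, and action $j$ there produces the return $Z_j/\varepsilon$, where $Z_j\sim\mu_j$. The initial state has rate $0$ and factor $1/2$. With probability $\kappa(\mathbb R)$ it leads to a return $2Z$, where $Z\sim\kappa/\kappa(\mathbb R)$. Otherwise it leads to $x^*$ through two states:

- the first has rate $2p$ and factor $4\varepsilon b_i$, where $i$ is random with probabilities proportional to $t_i$;
- the second has rate $4p-z/\varepsilon$ and factor $1/2$.

By (1), given $i$ and action $j$, the total return is $p+b_i(Z_j-z)$, whose law is $\Phi_i\mu_j$. The sequence of states does not reveal $i$. If the $\mu_j$ have a common mean, then all policies have the same mean function $g$, and $A_g=A$. For small $\varepsilon$, finitely many such initial parts can be attached to the same state $x^*$.

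**Lemma 3.4.** Let $k=2$. If $\Pi_g^N$ is sufficient for $\rho$, then every set $S=\{\theta\in\mathcal P_m:\rho(\theta)\le c\}$ is $N$-exchangeable.

*Proof.* The set $S$ is closed. Consider (2), first with maps as in Construction 3.3. These include the maps $p+\beta^ix$.

A policy in $\Pi_g$ can read $b_i$ from the sojourn time and draw its action from the conditional law of $i$ given that value. Its return has law $\theta$. For a policy in $\Pi_g^N$, let $X_{ih}$ be the probability that the register equals $h$ at $x^*$ given $i$, and let $Y_{hj}$ be the probability of action $j$ given $h$. Its return has the law in (3). The pairs $(X,Y)$ form a compact set, on which the value of $\rho$ at this law attains its minimum. By sufficiency the minimum is at most $\rho(\theta)\le c$, which proves (3).

Now let $\Phi_i=T_{p_i}$, and let $e$ be the common mean of the $\mu_i$. For small $\eta>0$ put

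$$\Phi_i^\eta(x):=e+p_i+(1+\eta p_i)(x-e),\qquad \mu_i^\eta:=(\Phi_i^\eta)^{-1}\Phi_i\mu_i .$$

These maps have the form required in Construction 3.3, with $p=z=e-1/\eta$. The laws $\mu_i^\eta$ have mean $e$, and $\theta=\kappa+\sum t_i\Phi_i^\eta\mu_i^\eta$. Apply the first part, and let $\eta\to0$ along a sequence for which $X$ and $Y$ converge. Since $S$ is closed, (3) follows. □

### 3.3. The structure of exchangeable sets

In this subsection $S$ is an $N$-exchangeable subset of a fibre $\mathcal Q$. Put

$$s(\theta):=\int x^k\,\theta(dx),\qquad \mathcal Q^\circ:=\{\theta\in\mathcal Q:\ \theta\text{ has at least }k\text{ support points}\}.$$

Moments will be adjusted as follows. Let $\lambda\in\mathcal P$ have at least $j$ support points. The Gram matrix of $1,x,\dots,x^{j-1}$ in $L^2(\lambda)$ is positive definite. So there is exactly one polynomial $q$ of degree less than $j$ for which $q\lambda$ has given moments of orders $0,\dots,j-1$. If these moments are close to those of $\lambda$, then $q$ is close to $1$ on any fixed compact set. The closeness needed depends only on that set and on a lower bound for the Gram matrix. We then call $q\lambda$ a *tilt of order $j$*. It has the same support as $\lambda$, and it inherits a continuous or smooth density.

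**Lemma 3.5.** Let $\lambda\in\mathcal Q^\circ$.

(a) There are $\lambda_n\in\mathcal Q$ with $C^\infty$ densities such that $\lambda_n\to\lambda$, $s(\lambda_n)=s(\lambda)$, $u(\lambda_n)\to u(\lambda)$ and $l(\lambda_n)\to l(\lambda)$.

(b) There are $\lambda_n\in\mathcal Q^\circ$ with $\lambda_n\to\lambda$ and $u(\lambda_n)<u(\lambda)$. If $\lambda$ has infinite support, one can also have $s(\lambda_n)=s(\lambda)$. The same holds with $l(\lambda_n)>l(\lambda)$ in place of $u(\lambda_n)<u(\lambda)$.

*Proof.* (a) If $\lambda$ has more than $k$ support points, mollify it and restore its moments by a tilt of order $k+1$. If its support is $\{z_1,\dots,z_k\}$, first add two small atoms close to $z_1$, one on each side. Choose their weights so that the integral of $\prod_i(x-z_i)$ remains zero. Restore the moments of orders less than $k$ by a tilt of $\lambda$ of order $k$. That integral is still zero, so $s$ is unchanged, and the first case applies.

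(b) Translate $\lambda$ slightly and apply a tilt of order $k$, or of order $k+1$ if the support is infinite. □

The next two lemmas produce elements of $S$ whose densities are positive on long intervals.

**Lemma 3.6.** For each $\theta\in S\cap\mathcal Q^\circ$ there are $\theta_n\in S$ with continuous densities such that $\theta_n\to\theta$, $u(\theta_n)\to u(\theta)$ and $l(\theta_n)\to l(\theta)$.

*Proof.* Let $K$ be the uniform law on $[-\eta,\eta]$. On polynomials of degree less than $k$, the map $q\mapsto K*q$ is invertible and tends to the identity as $\eta\to0$. Define a linear functional $\Lambda$ on these polynomials by $\Lambda(K*q)=\int q\,d\theta$. For small $\eta$ and $|p|\le\eta$, let $\theta_p\le2\theta$ be the tilt of $\theta$ of order $k$ with

$$\int q\,d\theta_p=\Lambda(q(\cdot+p)),\qquad\deg q<k .$$

The laws $\mu_p:=T_{-p}\theta_p$ all have the moments given by $\Lambda$. Moreover $\int\theta_p\,K(dp)$ is a tilt of order $k$ with the same moments as $\theta$, and hence equals $\theta$.

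The density $d\theta_p/d\theta$ is jointly continuous in $p$ and $x$. Riemann sums therefore give

$$\theta=\kappa_n+\int T_p\mu_p\,K_n(dp),$$

where the $K_n\to K$ are finitely supported measures on $[-\eta,\eta]$, and the masses of the $\kappa_n\ge0$ tend to zero. By (3), $S$ contains a law $\kappa_n+\sum_{h=1}^NK_{n,h}*\nu_{n,h}$. Here the $K_{n,h}\ge0$ have sum $K_n$, and each $\nu_{n,h}$ is a mixture of the $\mu_p$. Passing to a subsequence, we obtain

$$\theta':=\sum_{h=1}^NK_{\infty,h}*\nu_{\infty,h}\in S,\qquad\sum_hK_{\infty,h}=K .$$

Since $K_{\infty,h}\le K$, the law $\theta'$ has a bounded density. If $\theta$ already has a bounded density, then so do the $\nu_{\infty,h}$. In that case $\theta'$ has a continuous density, being a sum of convolutions of $L^2$ functions.

The support of $\theta'$ lies within $2\eta$ of that of $\theta$, and $\theta'\to\theta$ as $\eta\to0$. Hence the ends of the support converge as well. Applying the construction twice proves the lemma. □

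**Lemma 3.7.** Let $\theta\in S$ have a continuous density that is supported in $[-L,L]$ and positive on two nonempty open intervals $J^-$ and $J^+$. Let $0<\varepsilon<1/2$ and $L':=(4N+1)L+2$. Then there is $\xi\in S$ with $\xi\ge(1-\varepsilon)\theta$ and support in $[-L',L']$, whose density is continuous and is positive on $(-L,\sup J^+)$ or on $(\inf J^-,L)$.

*Proof.* Take $\eta\in(0,1)$ smaller than the lengths of $J^\pm$. Make it so small that every law $\theta'\ge\theta/2$ on $[-L',L']$ has, for $|p|\le\eta$, a tilt $\theta'_p$ of order $k$ with the moments of $T_p\theta'$ and with $\theta'/2\le\theta_p'\le2\theta'$.

Suppose that such a $\theta'$ lies in $S$ and has a continuous density. Put $p_i:=i\eta/N$ for $0\le i\le N$. The laws $T_{-p_i}\theta'_{p_i}$ have common moments of orders less than $k$. So for small $t$ property (3) gives

$$\theta'':=\theta'-t\sum_i\theta'_{p_i}+t\sum_{i,j}P_{ij}\,T_{p_i-p_j}\theta'_{p_j}\in S,$$

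with $P_{ij}>0$ for some $i\neq j$. The density of $\theta''$ is continuous and is at least $(1-2(N+1)t)\theta'$. Its support lies within $\eta$ of that of $\theta'$. If $\theta'>0$ on a set $\Omega$, then $\theta''>0$ on $\Omega\cup(\Omega+d)$, where $d=p_i-p_j$ and $\eta/N\le|d|\le\eta$.

Starting from $\theta$, repeat this step $n:=2\lceil2LN/\eta\rceil$ times, with $t$ so small that $(1-2(N+1)t)^n\ge1-\varepsilon$. All supports stay in $[-L',L']$. At least half of the shifts $d$ have the same sign. If they are negative, the translates of $J^+$ by their partial sums, starting with zero, cover $(-L,\sup J^+)$. If they are positive, the translates of $J^-$ cover $(\inf J^-,L)$. □

Where a density is positive, $S$ can distinguish only the moments up to order $k$.

**Lemma 3.8.** Let $\theta\in S$ have a continuous density that is positive on an open interval $I$. Let $v\in C_c^\infty(I)$ have vanishing moments of orders $0,\dots,k$, and suppose that $\theta+v>0$ on $I$. Then $\theta+v\in S$.

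*Proof.* Choose an open interval $J\supset\operatorname{supp}v$ with compact closure in $I$. Take $c>0$ with $\theta+\tau v\ge2c$ on $J$ for all $\tau\in[0,1]$. Let $H$ be the Hilbert space of functions in $H_0^1(J)$ whose moments of orders less than $k$ vanish, with $\langle\varphi,\psi\rangle:=\int\varphi'\psi'$. For large $M$, minimize

$$M\|\varphi\|^2-\tau\quad\text{over all }(\tau,\varphi)\in[0,1]\times H\text{ with }\theta+\tau v+\varphi\in S. \tag{4}$$

The pair $(0,0)$ is feasible, so only pairs with $\|\varphi\|^2\le1/M$ matter. Weak convergence in $H$ implies uniform convergence, and $S$ is closed. Hence a minimizer $(\tau,\varphi)$ exists. For large $M$, the density $\theta^*:=\theta+\tau v+\varphi$ is at least $c$ on $J$.

Define a distribution $w$ on $J$ by $w(h):=\langle\varphi,h^{(k)}\rangle$. We show that $w$ is constant. Fix $0<d<|J|/2$. For an increasing affine map $\Phi$ sending $[-d,d]$ into $J$, put

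$$w_\Phi(h):=w(h\circ\Phi^{-1}),\qquad h\in C_c^\infty(-d,d).$$

*Step 1. If such maps $\Phi_1,\dots,\Phi_{N+1}$ are admissible and all $w_{\Phi_i}$ are nonzero, then two of the $w_{\Phi_i}$ are positive multiples of each other.*

Suppose not. Choose a finite-dimensional space of test functions on which no nonzero element of the span of the $w_{\Phi_i}$ vanishes identically. Give it a Euclidean norm, and let $h_i$ be the unit vector that maximizes $w_{\Phi_i}$. The $h_i$ are distinct, so

$$w_{\Phi_i}(h_j-h_i)<0\qquad(j\ne i). \tag{5}$$

For a small fixed $\varepsilon>0$, the functions $\mu_i:=1/(2d)+\varepsilon h_i^{(k)}$ are probability densities on $[-d,d]$. They have common moments of orders less than $k$. For small $t$ we have $\theta^*\ge t\sum\Phi_i\mu_i$. Thus (3) gives $\theta^*+t\psi\in S$, where

$$\psi=\varepsilon\sum_{i\ne j}P_{ij}\,b_i^{k-1}\big((h_j-h_i)\circ\Phi_i^{-1}\big)^{(k)}\in H$$

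and $b_i$ is the slope of $\Phi_i$. Put $\Delta:=\sum_{i\ne j}P_{ij}\in(0,N+1]$. By (5), $\langle\varphi,\psi\rangle\le-c_1\Delta$, and clearly $\|\psi\|\le c_2\Delta$. The constants $c_1,c_2>0$ do not depend on $t$ or $P$. Hence

$$\|\varphi+t\psi\|^2-\|\varphi\|^2\le-2c_1t\Delta+c_2^2t^2\Delta^2<0$$

for small $t$. This contradicts minimality in (4).

*Step 2. The distribution $w$ is constant.*

Suppose $w\ne0$. Write $w_p:=w_{T_p}$ for $p$ in the open interval $V:=\{p:[p-d,p+d]\subset J\}$. The intervals $(p-d,p+d)$ cover $J$, so some $w_{p_0}$ is nonzero. The map $p\mapsto w_p(h)$ is smooth, and $\partial_pw_p$ is the distributional derivative $w_p'$.

By Step 1 the nonzero $w_p$ lie on at most $N$ rays. By continuity, $w_p=a(p)w_{p_0}$ on the component of $\{p:w_p\ne0\}$ that contains $p_0$. Differentiation gives $w_{p_0}'=\gamma w_{p_0}$ and $a'=\gamma a$, with $\gamma:=a'(p_0)$. Thus $w_{p_0}$ is a multiple of $e^{\gamma x}$, and $a(p)=e^{\gamma(p-p_0)}$. Since $a$ stays away from zero, the component is all of $V$. Therefore $w=Ce^{\gamma x}$ on $J$, with $C\neq0$.

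For $\Phi_i(x)=p_0+\beta^ix$, the distribution $w_{\Phi_i}$ is a nonzero multiple of $e^{\gamma\beta^ix}$. Step 1 now forces $\gamma=0$.

*Step 3.* The moment conditions on $v$ mean that $v=h^{(k)}$ for some $h\in C_c^\infty(J)$ with $\int h=0$. So $\langle\varphi,v\rangle=w(h)=0$. If $\tau<1$, then $(\tau+t,\varphi-tv)$ is feasible for small $t>0$, since it describes the same law. It changes the objective by $Mt^2\|v\|^2-t<0$, which is impossible. Hence $\tau=1$ and $\theta+v+\varphi\in S$. Letting $M\to\infty$ completes the proof. □

We now turn to the complement $G:=\mathcal Q^\circ\setminus S$. Put $O:=s(G)$, and for $y\in O$ define

$$u_*(y):=\inf\{u(\lambda):\lambda\in G,\ s(\lambda)=y\},\qquad l^*(y):=\sup\{l(\lambda):\lambda\in G,\ s(\lambda)=y\}.$$

These numbers are finite, because the laws concerned have a common mean. Since $S$ is closed, Lemma 3.5(a) allows us to use only laws with smooth densities in both definitions. Small tilts of order $k+1$ move $s$ to any nearby value while keeping such a law in $G$. It follows that $O$ is open, $u_*$ is upper semicontinuous, and $l^*$ is lower semicontinuous.

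**Lemma 3.9.** If $\theta\in S\cap\mathcal Q^\circ$ and $y:=s(\theta)\in O$, then $u(\theta)\le u_*(y)$ or $l(\theta)\ge l^*(y)$.

*Proof.* Otherwise there are $\lambda^\pm\in G$ with smooth densities such that

$$s(\lambda^\pm)=y,\qquad u(\lambda^+)<u(\theta),\qquad l(\lambda^-)>l(\theta).$$

Let $(-L,L)$ contain the supports of $\theta$ and $\lambda^\pm$. Take $\theta_n$ from Lemma 3.6, with $n$ large. Choose an open interval $J_n^+$ to the right of $u(\lambda^+)$, on which $\theta_n>0$ and to the right of which $\theta_n$ has mass at most $1/n$. Choose $J_n^-$ symmetrically, to the left of $l(\lambda^-)$.

Lemma 3.7 with $\varepsilon=1/n$ gives $\xi_n\in S$. The bound $L'$ does not depend on $n$, so $\xi_n\to\theta$. Suppose that $\xi_n>0$ on $I_n:=(-L,\sup J_n^+)$ for infinitely many $n$, and keep only these $n$. The other case is symmetric and uses $\lambda^-$.

Since $\xi_n(I_n)\to1$, there are $\chi_n\in C_c^\infty(I_n)$ with $0\le\chi_n<\xi_n$ on $I_n$ and $\int\chi_n\to1$. The moments of $\chi_n$ of orders $0,\dots,k$ tend to those of $\theta$, which are those of $\lambda^+$. So for large $n$ they are the moments of a tilt $\lambda_n$ of $\lambda^+$ of order $k+1$, and $\lambda_n\to\lambda^+$. Lemma 3.8 with $v=\lambda_n-\chi_n$ gives $\xi_n-\chi_n+\lambda_n\in S$. These laws converge to $\lambda^+\notin S$, a contradiction. □

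**Lemma 3.10.** Let $y\in O$ and $c:=u_*(y)$. Suppose that some $\lambda\in\mathcal Q^\circ$ has $s(\lambda)=y$ and $u(\lambda)<c$. Then $y$ is a limit, from each side, of points $y'\in O\setminus\{y\}$ with $u_*(y')\ge c$.

*Proof.* By Lemma 3.5(a) we may take $\lambda$ smooth. For $i=1,\dots,N+1$, add a small atom at $i$ to the uniform law on $[-1,0]$, and apply a tilt of order $k+1$ to the uniform part. This gives laws $\mu_i$ with $u(\mu_i)=i$ and common moments of orders less than $k$. We can make $s(\mu_i)$ strictly increasing or strictly decreasing in $i$, as we choose.

Take $z<\min\{c,l^*(y)-1\}$ and put $\omega:=\delta_z+\sum_iT_{c-i}\mu_i$. For small $t$, there is a tilt $q\lambda$ of order $k+1$ such that $\theta:=q\lambda+2t\omega$ lies in $\mathcal Q$ and has $s(\theta)=y$. Repeating this with $\omega$ shifted slightly to the left gives laws in $\mathcal Q^\circ$ with $s=y$ and $u<u_*(y)$. They lie in $S$, and hence so does their limit $\theta$.

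Apply (3) to the part $t\sum_iT_{c-i}\mu_i$ of $\theta$. The result $\theta'\in S\cap\mathcal Q^\circ$ satisfies $\theta'\ge t\omega$, and

$$y':=s(\theta')=y+t\sum_{i,j}P_{ij}\big(s(\mu_j)-s(\mu_i)\big). \tag{6}$$

For small $t$, semicontinuity gives $y'\in O$, $\ l^*(y')>z\ge l(\theta')$ and $u_*(y')<c+1$. Lemma 3.9 then yields

$$c\le u(\theta')\le u_*(y')<c+1 .$$

Since $u(T_{c-i}\mu_j)=c+j-i$, we must have $P_{ij}=0$ for $j>i$. Hence $P_{ij}>0$ for some $j<i$. By (6), $y'-y$ is nonzero, has the sign that we choose, and tends to zero with $t$. □

A *box* is a set of laws of the form

$$\{\theta:\ s(\theta)\in U,\ \ u(\theta)>u_U,\ \ l(\theta)<l_U\}, \tag{7}$$

where $U\subset\mathbb R$ is an open interval and $u_U,l_U\in[-\infty,\infty]$. Boxes are *separated* if their intervals $U$ are pairwise disjoint. On $\mathcal P_m$, with $k=2$, we use $\sigma^2=s-m^2$ in place of $s$.

**Theorem 3.11.** If $S$ is $N$-exchangeable, then $\mathcal Q^\circ\setminus S$ is a union of separated boxes in $\mathcal Q^\circ$. If $k\le2$, then $\mathcal Q\setminus S$ is a union of separated boxes in $\mathcal Q$.

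*Proof.* For each component $U$ of $O$, put $u_U:=\inf_Uu_*$ and $l_U:=\sup_Ul^*$.

Let $\theta\in G$ and $s(\theta)\in U$. By Lemma 3.5(b), some $\lambda\in G$ has $s(\lambda)\in U$ and $u(\lambda)<u(\theta)$. Hence $u(\theta)>u_U$, and likewise $l(\theta)<l_U$. So $\theta$ lies in the box (7).

Conversely, suppose that this box contains some $\theta\in S\cap\mathcal Q^\circ$. By Lemma 3.6 we may assume that $\theta$ has a density. Put $y_0:=s(\theta)$. All hypotheses are preserved by the reflection $x\mapsto-x$, so by Lemma 3.9 we may assume $u(\theta)\le c:=u_*(y_0)$.

Lemma 3.5(b) gives $\lambda_0\in\mathcal Q^\circ$ with $s(\lambda_0)=y_0$ and $u(\lambda_0)<c$. Since $u_U<u(\theta)\le c$, there is also $\lambda_1\in G$ with $y_1:=s(\lambda_1)\in U$ and $u(\lambda_1)<c$. Thus $u_*(y_1)<c$.

On the segment from $y_0$ to $y_1$, let $y$ be the point closest to $y_1$ with $u_*(y)\ge c$. It exists by upper semicontinuity, and $y\neq y_1$. A mixture of $\lambda_0$ and $\lambda_1$ has $s=y$ and $u<c\le u_*(y)$. Lemma 3.10 then gives a closer point with $u_*\ge c$, a contradiction. This proves the first assertion.

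For $k=1$ we have $\mathcal Q=\mathcal Q^\circ$. For $k=2$ we have $\mathcal Q=\mathcal Q^\circ\cup\{\delta_m\}$, and the variance intervals above lie in $(0,\infty)$. If $\delta_m\in S$, nothing needs to be changed. If $\delta_m\notin S$, then $\frac12(\delta_{m-\eta}+\delta_{m+\eta})\in G$ for all small $\eta$. So one interval is $U=(0,v)$, with $u_U\le m\le l_U$. Replace its box by $\{\sigma^2<v\}$, which adds only $\delta_m$. □

### 3.4. Classification of the criteria

We return to $k=2$.

**Theorem 3.12.** For a criterion $\rho$, lower semicontinuous as in Definition 2.2, the following assertions are equivalent.

(a) There is an $N$, independent of the model, such that $\Pi_g^N$ is sufficient for $\rho$.

(b) In every model and for every $x\in B^c$, some randomized stationary policy minimizes $\rho(\mathcal L(x,\pi))$ over $\Pi_g$.

(c) For all $m,c\in\mathbb R$, the set $G_{m,c}:=\{\theta\in\mathcal P_m:\rho(\theta)>c\}$ is a union of separated boxes.

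In particular, such a criterion is a function of $m,\sigma^2,u$ and $l$.

*Proof.* Clearly (b) implies (a). Lemma 3.4 and Theorem 3.11 show that (a) implies (c).

Assume (c). By Lemma 3.1(c), $\rho(\mathcal L(x,\cdot))$ attains its minimum on $\Pi_g^s$. Suppose that some $\theta=\mathcal L(x,\pi)$ with $\pi\in\Pi_g$ has a smaller value $c:=\rho(\theta)$. Then the laws of all policies in $\Pi_g^s$ lie in $G_{g(x),c}$. Their variances form an interval, so these laws lie in a single box. By Lemma 3.1(b), that interval contains $\sigma^2(\theta)$. Also, one of these laws has $u\le u(\theta)$, and one has $l\ge l(\theta)$. Hence $\theta$ lies in the same box, which contradicts $\rho(\theta)=c$. □

**Theorem 3.13.** Let $\rho$ be a criterion, lower semicontinuous as in Definition 2.2.

(a) The class $F_g$ is sufficient for $\rho$ if and only if

$$\rho=\min\big\{\phi_1(m,\sigma^2),\ \phi_2(m,-\sigma^2),\ \phi_3(m,u),\ \phi_4(m,-l)\big\} \tag{8}$$

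for some extended real-valued functions $\phi_i$ that are nondecreasing in the second argument.

(b) The criterion $\rho$ has the simultaneous optimality property if and only if $\rho=\phi(m,\Gamma)$ for a single $\Gamma\in\mathcal G$ and a function $\phi$ that is nondecreasing in the second argument.

*Proof.* Both "if" parts follow from Lemma 3.1(a) and (b).

(a) Let $F_g$ be sufficient. Consider a model with one choice between two laws of mean $m$. A randomized policy produces any mixture of them, so the value of $\rho$ at a mixture is at least the smaller of its values at the two laws. Hence $G_{m,c}$ is convex, and its variances form an interval. By Theorem 3.12 it is empty or a single box:

$$G_{m,c}=\{\theta\in\mathcal P_m:\ v_1<\sigma^2(\theta)<v_2,\ \ u(\theta)>m+d_1,\ \ l(\theta)<m-d_2\}. \tag{9}$$

For $\Gamma\in\mathcal G$ put $\phi_\Gamma(m,y):=\sup\{\rho(\lambda):\lambda\in\mathcal P_m,\ \Gamma(\lambda)\le y\}$. Then $\rho\le\phi_\Gamma(m,\Gamma)$.

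Given $\theta\in\mathcal P_m$, take $c=\rho(\theta)$. If $G_{m,c}$ is empty, equality holds at $\theta$ for every $\Gamma$. Otherwise $\theta$ violates one of the four inequalities in (9). For the corresponding $\Gamma$, so does every $\lambda\in\mathcal P_m$ with $\Gamma(\lambda)\le\Gamma(\theta)$. Equality then holds for that $\Gamma$, and (8) follows.

(b) Let $\rho$ have the simultaneous optimality property. Call a map $C\mu=\kappa+t\,\Phi\mu$ from $\mathcal P$ to $\mathcal P$ a *context* if $\kappa\ge0$, $t>0$ and $\Phi(x)=p+\beta^nx$ for some integer $n\geq0$. Attaching several initial parts in Construction 3.3 shows the following.

$(*)$ Given finitely many contexts and finitely many laws $\mu_j$ with a common mean, one index $j$ minimizes $\rho(C\mu_j)$ for all the given contexts $C$.

Take a representation (2), and apply $(*)$ to all the contexts

$$C_{i,j}\mu:=\kappa+\sum_{h<i}t_h\Phi_h\mu_j+t_i\Phi_i\mu+\sum_{h>i}t_h\Phi_h\mu_h .$$

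Let $j$ be the common minimizer. Using $C_{1,j},\dots,C_{n,j}$ in turn gives $\rho(\kappa+\sum_it_i\Phi_i\mu_j)\le\rho(\theta)$. So the sublevel sets of $\rho$ in $\mathcal P_m$ are $1$-exchangeable. Taking $\kappa=0$ and identity maps shows also that $G_{m,c}$ is convex. By Theorem 3.11, every nonempty $G_{m,c}$ has the form (9).

Call $\sigma^2$, $-\sigma^2$, $u$ or $-l$ *active* if some nonempty set (9) has, respectively, $v_1>0$, $v_2<\infty$, $d_1>0$ or $d_2>0$. We claim that if $\Gamma$ is active and $\mu,\nu\in\mathcal P_0$ satisfy $\Gamma(\mu)<\Gamma(\nu)$, then $\rho(C\mu)<\rho(C\nu)$ for some context $C$.

To see this, take a set (9) that makes $\Gamma$ active. Choose a number $p$ and a law $\zeta\in\mathcal P_m$ with infinite support as follows.

- For $\Gamma=\sigma^2$ or $-\sigma^2$, let $\zeta$ have variance $v_1$ or $v_2$, respectively, with $u(\zeta)>m+d_1$ and $l(\zeta)<m-d_2$. Put $p:=m$.
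- For $\Gamma=u$, let $\zeta$ have variance in $(v_1,v_2)$, with $u(\zeta)<m+d_1$ and $l(\zeta)<m-d_2$. Put $p:=m+d_1-u(\mu)$.
- The case $\Gamma=-l$ is symmetric.

Such a law is obtained from a two-point law by Lemma 3.5(a), followed by adding small distant atoms and tilting. For small $t$, choose a tilt $q\zeta$ of order $3$ such that $C\mu:=q\zeta+tT_p\mu$ has the mass, mean and variance of $\zeta$. Then $C\mu\notin G_{m,c}$, whereas $C\nu\in G_{m,c}$. This proves the claim.

The centred law on $\{-x,y\}$, where $x,y>0$, has $\sigma^2=xy$, $u=y$ and $-l=x$. So any two members of $\mathcal G$ rank some pair of centred laws in strictly opposite ways. By the claim and $(*)$, at most one member is active. Let $\Gamma$ be that member, or $\sigma^2$ if there is none.

The inequalities in (9) that belong to inactive statistics can exclude only $\delta_m$. If $\Gamma\ne-\sigma^2$, then $\delta_m$ is the unique minimizer of $\Gamma$ on $\mathcal P_m$. Hence each $G_{m,c}$ has the form $\{\Gamma>y\}$ with $y\in[-\infty,\infty]$.

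If $\Gamma=-\sigma^2$, then $\delta_m$ cannot be excluded from a nonempty $G_{m,c}$. Indeed, the context $T_m$ would then strictly prefer $\delta_0$ to some centred law of positive variance, contrary to the claim and $(*)$. So again each $G_{m,c}$ has the form $\{\Gamma>y\}$. In both cases $\rho$ is a nondecreasing function of $\Gamma$ on each $\mathcal P_m$. □

A *spread* of $\theta$ is the law of $Z+Z'$, where $Z\sim\theta$, and $Z'$ is bounded, is not almost surely zero, and has $\mathbb E[Z'|Z]=0$. Call $\rho$ *strictly risk-averse* if every spread strictly increases it.

**Corollary 3.14.** Let $\rho$ be a criterion, lower semicontinuous as in Definition 2.2.

(a) Suppose that $\rho$ is strictly risk-averse. Then each of the properties in Theorems 3.12 and 3.13 holds if and only if $\rho$ is a strictly increasing function of the variance on every $\mathcal P_m$.

(b) Suppose that $\rho$ is continuous. Then $\Pi_g^N$ is sufficient for some $N$ if and only if $\rho$ is a function of the mean and the variance.

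*Proof.* (a) The "if" part is Lemma 3.1. Each of the properties implies Theorem 3.12(c), so assume the latter.

Suppose that $\theta,\lambda\in\mathcal P_m$ satisfy $\sigma^2(\lambda)\le\sigma^2(\theta)$ and $\rho(\lambda)>c:=\rho(\theta)$. Then $\theta\ne\delta_m$. The spreads of $\lambda$ lie in $G_{m,c}$ and take all larger variances. So the interval $U$ of the box containing $\lambda$ includes $[\sigma^2(\lambda),\infty)$. Since $\theta\notin G_{m,c}$, we have $u(\theta)\le u_U$ or $l(\theta)\ge l_U$.

In the first case, add a small symmetric noise to the part of $\theta$ below its mean. This gives a spread with the same $u$ and with variance in $U$. It lies outside $G_{m,c}$, which contradicts strict risk aversion. The second case is symmetric. Thus $\rho$ is a nondecreasing function of $\sigma^2$, and spreads show that it is strictly increasing.

(b) The "if" part holds because, by Lemma 3.1, $\Pi_g^s$ attains every variance attained in $\Pi_g$.

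Conversely, let $\theta\ne\lambda$ have the same moments up to order $k=2$. Then $(\theta+\lambda)/2$ has more than $k+1$ support points. Adding two small atoms and tilting gives a law $\zeta$ with the same moments, whose support extends beyond those of $\theta$ and $\lambda$ on both sides. For $t\in(0,1)$, the laws $(1-t)\theta+t\zeta$ and $(1-t)\lambda+t\zeta$ belong to the same boxes. So $\rho$ takes the same value at both. Let $t\to0$. □

## 4. EXAMPLES

The first example shows in a small model why sojourn times matter for a downside criterion. The second applies the classification to familiar criteria.

**Example 4.1.** Let $\alpha\equiv1$. The initial state has reward rate $0$, and its factor $b$ equals $1/4$ or $3/4$ with equal probabilities. It leads to a state with two actions, whose returns $Z$ are realized as in Construction 3.3:

- action 1 gives $6$ or $16$ with probabilities $4/5$ and $1/5$;
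- action 2 gives $4$ or $10$ with probabilities $1/3$ and $2/3$.

Both have mean $8$, so $R=bZ$ has mean $4$ under every policy. Action 2 minimizes the variance whatever the value of $b$. For the semivariance $\mathbb E(4-R)_+^2$, the conditional values are as follows.

| | $b=1/4$ | $b=3/4$ |
|---|---|---|
| action 1 | $5$ | $0$ |
| action 2 | $9/2$ | $1/3$ |

A policy that ignores the sojourn time has semivariance at least $29/12$. One that observes it attains $9/4$.

**Example 4.2.** The laws $\frac1{16}(4,4,4,4)$ and $\frac1{16}(5,1,7,3)$ on $\{0,1,2,3\}$ have the same $m,\sigma^2,u$ and $l$. They differ in each of the following quantities.

| | first law | second law |
|---|---|---|
| semivariance | $5/8$ | $23/32$ |
| probability of $R<1$ | $1/4$ | $5/16$ |
| upper $0.4$-quantile | $1$ | $2$ |
| mean of the worst half | $1/2$ | $5/8$ |

Their values of $\mathbb Ee^{-R}$ differ by $(1-e^{-1})^3/16$. The negatives of the last two rows are a value-at-risk and a conditional value-at-risk. All five resulting criteria are lower semicontinuous.

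**Proposition 4.3.** (a) For each of these five criteria, and also for the range $u-l$, no class $\Pi_g^N$ is sufficient.

(b) For $|\sigma^2-1|$, the class $\Pi_g^s$ is sufficient but $F_g$ is not.

(c) For $\min\{\sigma^2,m-l\}$, the class $F_g$ is sufficient but the simultaneous optimality property fails.

*Proof.* (a) The five criteria are not functions of $m,\sigma^2,u,l$, so Theorem 3.12 applies. For the range, the centred laws on $\{-x,1/x\}$ have variance $1$. They lie in $G_{0,2}$ for every positive $x\ne1$. A box containing all of them has $u_U\le0\le l_U$. It would then contain the law with $x=1$, whose range is $2$.

(b) Corollary 3.14(b) gives the first assertion. The second holds because $G_{m,0}$ is not convex.

(c) This criterion has the form (8). At the centred law on $\{-x,y\}$ it equals $\min\{xy,x\}$, which is not a function of only one of $xy$, $x$ and $y$. Apply Theorem 3.13. □

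## 5. THE CASES OF DTMDPS AND OF OTHER PRESCRIBED MOMENTS

In this section a policy has *memory $N$* if it keeps a register with $N$ values, updates it from the last transition, and draws the action using only the register and the current state. Both operations may be random. A transition includes its sojourn time or its reward.

**Case 1. DTMDPs with a fixed discount factor**

Fix $\beta\in(0,1)$. Consider finite DTMDPs with discount factor $\beta$, a target set and bounded random rewards $r$. Relation (1) becomes $R=r+\beta R'$, and the proof of Lemma 3.1 is unchanged.

Construction 3.3 is replaced by the following one, for maps $\Phi_i(x)=p_i+\beta^{n_i}x$ with integers $n_i\ge0$. The initial state pays nothing.

- With probability $\kappa(\mathbb R)$ it leads to a state that pays $Z/\beta$, where $Z\sim\kappa/\kappa(\mathbb R)$, and then to $B$.
- With probability $t_i$ it leads to a state that pays $p_i/\beta$, then through $n_i$ states that pay nothing, and then to $x^*$.

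At $x^*$, action $j$ pays $Z_j/\beta^2$ and leads to $B$. Given $i$ and $j$, the return has law $\Phi_i\mu_j$.

This covers all admissible maps and all contexts. A general policy knows $i$ and attains (2). A policy with memory $N$ produces a law of the form (3). The compactness argument of Lemma 3.4 applies, and so do all the later proofs. We obtain the following result.

**Theorem 5.1.** For each fixed $\beta\in(0,1)$, Theorems 3.12 and 3.13 and Corollary 3.14 hold for finite DTMDPs with bounded random rewards, with $\Pi_g^N$ replaced by the policies in $\Pi_g$ with memory $N$.

**Case 2. Prescribing the moments of orders less than $k$**

Let $k\ge1$, and let $g_1,\dots,g_{k-1}$ be functions on $E$ that vanish on $B$. Put $g_0:=1$. Let $A_g(x)$, assumed nonempty, consist of the actions with

$$g_j(x)=\mathbb E_{x,a}\sum_{i=0}^j\binom ji\big(c(1-b)\big)^{j-i}b^i\,g_i(x'),\qquad 1\le j<k. \tag{10}$$

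In discrete time, read $r$ for $c(1-b)$ and $\beta$ for $b$. For $k=1$ there is no constraint.

**Theorem 5.2.** Let $\rho$ be a lower semicontinuous criterion. Consider either all finite SMDPs, or the DTMDPs of Case 1, with the moments of orders less than $k$ prescribed.

(a) If the policies with memory $N$ are sufficient for some fixed $N$, then for every fibre $\mathcal Q$ and every $c$, the set $\{\theta\in\mathcal Q^\circ:\rho(\theta)>c\}$ is a union of separated boxes in $\mathcal Q^\circ$.

(b) If every set $\{\theta\in\mathcal Q:\rho(\theta)>c\}$ is a union of separated boxes in $\mathcal Q$, then randomized stationary policies are sufficient. For $k\le2$ this condition is also necessary.

(c) If $\rho$ is continuous, then the policies with memory $N$ are sufficient for some fixed $N$ if and only if $\rho$ is a function of the first $k$ moments.

*Proof.* (a) The model of Case 1 can also be realized as an SMDP. Use $\alpha\equiv1$ and sojourn times $-\log\beta$, and produce the final payments as in Construction 3.3. If the $\mu_j$ have common moments of orders less than $k$, then every action satisfies (10) for the resulting moment functions. So the sublevel sets of $\rho$ in each fibre are $N$-exchangeable, and Theorem 3.11 applies.

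(b) Put $g_k:=0$ and $M_n^j:=\sum_i\binom jiW_n^{j-i}D_n^i\,g_i(x_n)$. Then $M_n^j\to R^j$ boundedly. By (10), $M_n^j$ is a martingale for $j<k$. The conditional increments of $M_n^k$ equal $D_n^k\,h(x_n,a_n)$, where $h$ is the right side of (10) with $j=k$. Thus all policies in $\Pi_g$ have the prescribed moments, and $\mathbb ER^k$ is an expected discounted cost. Lemma 3.1 therefore holds with $\pm s$ in place of $\pm\sigma^2$, and the proof of Theorem 3.12 gives sufficiency. Necessity for $k\le2$ follows from the proof of (a) and the last assertion of Theorem 3.11.

(c) The proof of Corollary 3.14(b) applies for every $k$, since the mixtures used there lie in $\mathcal Q^\circ$. □

## 6. CONCLUDING REMARKS

We have determined all lower semicontinuous criteria of the reward law for which stationary policies suffice in every finite SMDP with a prescribed mean. Apart from the two ends of the support, the only feature of risk that such a criterion can use is the variance. Among strictly risk-averse criteria of this kind, the problem solved in [9] is therefore the only one with stationary optimal policies in every model. A bounded summary of the sojourn times does not change this.

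The results have the following limits.

- The mean is prescribed at every state. If it is fixed only at the initial state, even the variance can require memory [14].
- The bound $N$ does not depend on the model.
- The necessity proofs use general sojourn time laws or, in discrete time, general bounded reward laws. They do not cover the subclass with exponential sojourn times.
- For $k\ge3$ and discontinuous criteria, Theorem 5.2 leaves the laws with fewer than $k$ support points unclassified.
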